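# High-Capacity Channels Are Cheaper to Identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of channel senses needed to select the best of several unknown discrete memoryless channels is studied as a function of the largest capacity $C^\star$. Existing algorithms spend at least $|\mathcal X||\mathcal Y|$ senses on each channel. A policy termed `PeelChanID` is given that finds a channel within 14 bits of the best using $|\mathcal X||\mathcal Y|2^{-C^\star}$ senses per channel, up to logarithmic factors, with no assumptions on the channels. For alphabets of size $q$ and $C^\star\ge\rho\log q$, the cost is $q^{2-\rho+o(1)}$, and this exponent is shown to be optimal. Three further lower bounds delimit the saving. The exponent is $2$ if the training sequences are fixed in advance. It is $2$ if a near-optimal input distribution is required. It tends to $2$ as the capacity gap, a constant independent of $q$, tends to zero. Thus the best channel can be identified polynomially faster than one can learn to use it, and the gap affects the exponent of the alphabet size.

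**Index Terms.** Adaptive sensing, capacity estimation, channel identification, large alphabets, sample complexity, sublinear algorithms.

## I. Introduction

A transmitter with access to several unknown channels must probe them before choosing one. Egger, Bitar, Wachter-Zeh, Gündüz and Weinberger [1] formulated this task for discrete memoryless channels (DMCs) as a pure-exploration bandit problem. Their algorithms send all input letters equally often and compute the capacity of the empirical channel, at a cost that grows at least like $|\mathcal X||\mathcal Y|$. They suggest that savings might come from identifying the support of an optimal input distribution, and they study the selection of input letters for a known channel in [2].

We ask whether a channel becomes cheaper to recognize as its capacity grows. The question matters most for large alphabets. For example, if a block of $n$ binary channel uses, with arbitrary memory inside the block, is treated as one letter, then the alphabets have size $2^n$ and the capacity is typically proportional to $n$. An error of a constant number of bits per block is then a vanishing error in rate.

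There is reason to hope for a saving. An optimal input distribution for a channel of capacity $C$ uses at least $2^C$ letters, so a random set of $|\mathcal X|2^{-C}$ letters is likely to contain one of them. However, no letter is useful by itself. Its value depends on how its outputs overlap with those of the other useful letters, which are also unknown.

Entropy and mutual information can be estimated with a logarithmic factor fewer samples than the plug-in method needs [3]–[5]. Logarithmic separations between estimating and achieving a fundamental limit appear in [6]. We know of no earlier polynomial saving in the sensing cost of capacity estimation. The closest techniques concern the size of a maximum matching. Local simulation of peeling procedures goes back to Parnas and Ron [7], and Kapralov, Mitrović, Norouzi-Fard and Tardos [8] obtained a constant-factor approximation by recursive sampling. Fine approximations of matching size require almost quadratically many queries [9], [10].

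*a) Contributions.* We show that $|\mathcal X||\mathcal Y|2^{-C^\star}$ senses per channel, up to logarithmic factors, suffice to find a channel within 14 bits of the best (Theorem 1). For two channels with alphabets of size $q$, best capacity at least $\rho\log q$, $0<\rho<1$, and constant gap $\Delta$, Theorems 1–3 give the following optimal exponents of $q$.

| Task | Exponent |
|---|---|
| Identification, adaptive inputs, any $\Delta\ge14$ | $2-\rho$ |
| Identification, adaptive inputs, $\Delta\downarrow0$ | tends to $2$ |
| Identification, fixed training sequences, any $\Delta$ | $2$ |
| Finding a $\Delta$-optimal input distribution, any $\Delta$ | $2$ |

Adaptive choice of input letters therefore helps, as [1] anticipated. By the last row, the gain cannot come from learning a good input distribution.

Our algorithm follows the recursive-sampling plan of [8]. Its new ingredients are a peeling rule for mutual information, an unbiased coin for the logarithm of an output probability, and a delay that keeps the recursion from inflating the cost. The lower bounds use moment matching on geometrically spaced values, an idea of Raskhodnikova, Ron, Shpilka and Smith [11]. The small-gap bound was suggested by [9], [10], but uses a different, self-contained construction.

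*b) Outline.* Section II fixes the model. Section III develops a test for capacity, and Section IV applies it to channel identification. Section V contains the lower bounds and Section VI concludes. The longer proofs are in the appendix.

## II. Preliminaries and System Model

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Put $m=|\mathcal X|\ge2$, $d=|\mathcal Y|\ge2$ and $\Lambda=\log(md)$. For a DMC $W$, we write $W_x$ for its row at $x$, $PW$ for the output distribution induced by $P$, and $C(W)=\max_PI(P;W)$. The uniform distribution is $U$, and $|\mu|$ is the total mass of a measure $\mu$.

If $P^\star$ achieves capacity and $Q^\star=P^\star W$, then $D(W_x\|Q^\star)\le C(W)$ for all $x$, with equality when $P^\star(x)>0$ [13, Thm. 4.5.1]. Since $Q^\star\ge P^\star(x)W_x$, it follows that
$$P^\star(x)\le2^{-C(W)}.\tag{1}$$

As in [1], a learner faces unknown DMCs $W_1,\dots,W_k$. One *sense* consists of choosing a channel and an input letter, based on the past, and observing the output. Let $C^\star=\max_jC(W_j)$. A policy has *fixed training* if each channel's sequence of input letters is chosen, possibly at random, before sensing starts. It may still decide adaptively which channel to sense and when to stop. The algorithms of [1] are of this kind.

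For asymptotic statements, take $k=2$ and $m=d=q$, and fix $\rho\in(0,1)$ and $\Delta>0$. Let $n^\star(q)$ be the least budget of senses with which some policy finds the better channel with probability at least $2/3$, whenever $C^\star\ge\rho\log q$ and the capacities differ by at least $\Delta$. Define
$$E(\rho,\Delta)=\liminf_{q\to\infty}\frac{\log n^\star(q)}{\log q}.$$
Define $E_{\rm fix}$ in the same way for fixed training. Define $E_{\rm in}$ for the task of adaptively sensing one channel with $C(W)\ge\rho\log q$ and returning $P$ with $I(P;W)\ge C(W)-\Delta$.

All three exponents are at most $2$. Indeed, sending each letter $\lceil q\log^4q\rceil$ times estimates all rows within $O(\log^{-2}q)$ in $\ell_1$ with high probability, and hence estimates $I(P;W)$ within $o(1)$ uniformly in $P$.

## III. A Capacity Test Based on Local Peeling

We consider one channel $W$ and an integer $1\le R\le\log m$. The goal is to distinguish $C(W)\ge R$ from $C(W)\le R-13$.

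The first step shows that only the row entropies are expensive. For a sufficiently large absolute integer constant $c$, let
$$n_1=\lceil c(d2^{-R}+\Lambda^3)\rceil,\qquad n_2=\lceil c(d+\Lambda^3)\rceil.$$
Let $V_x$ and $V'_x$ be the empirical distributions of $n_1$ and $n_2$ independent outputs of $W_x$. Put $h_x=\max\{H(V_x),H(V'_x)\}$. The learner acquires all of $V$, but acquires $V'_x$ only when it first *queries* $h_x$.

For a measure $\mu$ on $\mathcal Y$, define the *surplus* of $x$ and a surrogate capacity by
$$S_x(\mu)=\sum_yV_x(y)\log\frac1{\mu(y)}-h_x,\qquad F=\max_P\sum_xP(x)S_x(PV).$$
Nonnegativity of divergence gives
$$F\le\max_xS_x(\mu)+\log|\mu|.\tag{2}$$

**Lemma 1.** *With probability at least $0.98$, we have $F\le C(W)+0.1$ and, if $C(W)\ge R$, also $F\ge C(W)-0.1$.*

*Proof.* See Appendix A. ∎

We now regard $V$ and $h$ as fixed and approximate $F$ with few queries. The idea is to give each letter weight $2^{-L}$ and to keep doubling that weight while the letter has positive surplus against the current output measure. The final total weight is comparable to $2^F$.

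Algorithm 1 simulates a noisy version of this process at a single letter, using information that is five rounds old. Fix an integer $L\ge1$, let $\mu_0=2^{-L}\sum_xV_x$, and let $N_r=\binom{r+3}3$. Then
$$\sum_{r\ge0}N_r2^{-r}=16,\qquad\sum_{r\ge0}\frac1{N_r}=\frac32,\qquad\sum_{r\ge0}\frac{r+1}{N_r}=3.\tag{3}$$

> **Algorithm 1: Local peeling.** Every call uses fresh randomness.
>
> `Climb`$(x,j)$: Query $h_x$. Run `Test`$(x,0),\dots,$ `Test`$(x,j-1)$, stopping at the first failure. Return the number of tests passed.
>
> `Test`$(x,i)$: For $1\le j\le i-5$, let $\hat\kappa_j$ be the average of $N_{i-5-j}$ values `Coin`$(Y,j)$, each with its own $Y\sim V_x$. Pass if $S_x(\mu_0)-\sum_j\hat\kappa_j>0$.
>
> `Coin`$(y,j)$: Draw $t$ uniformly from $(j-1,j)$. Repeat the following until acceptance: draw $x'$ with probability proportional to $V_{x'}(y)$, set $\ell=$ `Climb`$(x',j)$, and accept with probability $2^{\min(\ell,t)-t}$. Return $1$ if the accepted $\ell$ equals $j$, and $0$ otherwise.

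Let $\ell_x$ be the output of `Climb`$(x,L)$, so that `Climb`$(x,j)$ is distributed as $\min(\ell_x,j)$. For $0\le t\le L$, define
$$u_t(x)=\mathbb E\,2^{\min(\ell_x,t)},\qquad\mu_t=2^{-L}\sum_xu_t(x)V_x,\qquad Z=|\mu_L|.$$
Set $\mu_t=\mu_0$ for $t<0$. Then
$$\mu_{t'}\le\mu_t\le2^{t-t'}\mu_{t'}\qquad(t'\le t).\tag{4}$$

**Lemma 2.** *The mean of* `Coin`$(y,j)$ *is $\log(\mu_j(y)/\mu_{j-1}(y))$. An execution of* `Climb`$(x,j)$ *makes at most $2u_{j-1}(x)$ queries in expectation, counting recursive and repeated queries.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *For every $V$ and every $h$ with $h_x\ge H(V_x)$,*
$$2^{F}/8\le Z\le766\cdot2^F+3m2^{-L}.$$

*Sketch of Proof.* A letter whose final surplus exceeded $3$ would pass all its tests with constant probability. Its own weight would then remove that surplus, so (2) gives the lower bound. Conversely, a constant fraction of the added weight goes to letters whose surplus is bounded below at that time. Later additions reduce the average surplus by at most $\log e$, so normalizing this weight gives a good input distribution. Appendix C has the full proof.

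> **Algorithm 2:** `RateTest`$(W,R)$.
>
> 1. Acquire $V$. Set $L=\lceil\log m\rceil-R+10$ and $n_3=c2^L$.
> 2. Run `Climb`$(X,L)$ for $n_3$ independent uniform letters $X$. Let $\hat Z$ be the average of $m2^{\ell-L}$ over the returned values $\ell$.
> 3. If the number of queries reaches $2^{16}n_3$, stop at once and return HIGH. Otherwise return HIGH if $\hat Z\ge0.11\cdot2^R$, and LOW if not.

**Proposition 2.** `RateTest` *uses $O(md2^{-R}+m\Lambda^3)$ senses. With probability at least $0.9$, it returns HIGH if $C(W)\ge R$ and LOW if $C(W)\le R-13$.*

*Proof.* We have $2^{R-11}<m2^{-L}\le2^{R-10}$. The number of senses is at most $mn_1+2^{16}n_3n_2$, which has the stated order.

Condition on $V,h$ satisfying Lemma 1. Without the early stop, $\hat Z$ has mean $Z$ and variance at most $mZ/n_3\le2^RZ/c$. By Proposition 1, if $C(W)\ge R$ then $Z\ge2^{R-3.1}>0.116\cdot2^R$. If $C(W)\le R-13$, then
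$$Z\le(766\cdot2^{-12.9}+3\cdot2^{-10})2^R<0.104\cdot2^R.$$
In either case, Chebyshev's inequality shows that the comparison errs with probability $O(1/c)$.

An early stop is an error only in the second case. There, Lemma 2 bounds the expected number of queries by $2n_32^LZ/m\le2^9n_3$, so an early stop has probability at most $2^{-7}$. ∎

## IV. Best Channel Identification

High thresholds are cheap to test, so the policy starts at the top and descends.

> **Algorithm 3:** `PeelChanID`.
>
> For $R=\lfloor\log\min(m,d)\rfloor,\dots,1$, run `RateTest`$(W_j,R)$ independently $\lceil c\log(k\Lambda/\delta)\rceil$ times for each $j$. As soon as a channel has a majority of HIGH answers, return it together with $R$. If this never happens, return any channel and $R=0$.

**Theorem 1.** *For any $k$ DMCs and $\delta\in(0,1)$, with probability at least $1-\delta$,* `PeelChanID` *returns a channel of capacity greater than $C^\star-14$ and a number $R$ with $|C^\star-(R-6)|<7$, after*
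$$O\!\left(k\log\frac{k\Lambda}{\delta}\,\Big(|\mathcal X||\mathcal Y|\,2^{-C^\star}+|\mathcal X|\Lambda^4\Big)\right)$$
*senses. The implied constant is absolute.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every majority obeys the guarantee of Proposition 2. The policy then stops at some $R\ge\lfloor C^\star\rfloor$, and the returned channel has capacity greater than $R-13$. Thus $R-13<C^\star<R+1$, and both accuracy claims follow. Summing the costs over the at most $\Lambda$ thresholds $R\ge\lfloor C^\star\rfloor$ gives the bound. ∎

**Remark 1.** Since $2^{C^\star}\le|\mathcal Y|$, the second term exceeds the first by at most a factor $\Lambda^4$. The factor $2^{-C^\star}$ applies to every candidate, so one good channel also makes the poor ones cheaper to dismiss.

## V. Information-Theoretic Lower Bounds

**Theorem 2.** *For every $\rho\in(0,1)$ and $\Delta>0$:*

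1. *$E(\rho,\Delta)\ge2-\rho$, with equality if $\Delta\ge14$;*
2. *$E_{\rm fix}(\rho,\Delta)=2$;*
3. *$E_{\rm in}(\rho,\Delta)=2$.*

**Theorem 3.** *For every $\rho\in(0,1)$, $\lim_{\Delta\downarrow0}E(\rho,\Delta)=2$.*

All four lower bounds hide one bit in the entropy of each row. Fix $\alpha\in(\rho,1)$, $\gamma\in(0,1)$ and an integer $T\ge8$. Put $r=\lceil3/\gamma\rceil$ and $K=T^r$. These stay constant as $q\to\infty$.

**Lemma 3.** *There are random variables $J_0,J_1\in\{0,\dots,r\}$ with $\Pr(J_0=0)\ge6/7$, $J_1\ge1$ and $\mathbb EJ_1-\mathbb EJ_0\ge1/2$, such that $\mathbb ET^{iJ_0}=\mathbb ET^{iJ_1}$ for all integers $0\le i<r$.*

A *marked channel* is a DMC $B:\mathcal A\to\mathcal B$ with $|\mathcal A|\le q/K$ and $|\mathcal B|\le q/2$, together with marks $\sigma\in\{0,1\}^{\mathcal A}$. Given $\lambda>0$, let
$$\Phi(P)=I(P;B)+\lambda\sum_xP(x)\sigma_x,\qquad\Phi^\star=\max_P\Phi(P).$$

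**Lemma 4.** *There are constants $c_0\ge0$ and $\lambda\ge\frac{1-\alpha}{2\alpha}\log T$ such that each marked channel determines a random $q$-ary channel $W$, whose inputs are mapped onto $\mathcal A$ by a fixed projection, with the following properties. All $o(1)$ terms are uniform in $(B,\sigma)$.*

*(a) With probability $1-o(1)$, we have $C(W)=c_0+\alpha\Phi^\star+o(1)$, and $I(P;W)\le c_0+\alpha\Phi(\bar P)+o(1)$ for all $P$, where $\bar P$ is the projection of $P$.*

*(b) Any sensing policy can be simulated, within total variation $o(1)$, by an algorithm that knows $B$ and reads $\sigma_x$ only if inputs projecting to $x$ are sent more than $q^{1-\gamma}$ times in total.*

Both lemmas are proved in Appendix D.

We use Lemma 4 through the following *two-prior argument*. Suppose that, with probability $1-o(1)$, one prior on marked channels gives $\Phi^\star\ge\phi+g$ and another gives $\Phi^\star\le\phi$, where $g>0$ is constant and $\alpha\phi\ge\rho\log q$. Take $W_1=W$, and let $W_2$ be a fixed channel of capacity $c_0+\alpha(\phi+g/2)$. With probability $1-o(1)$, this pair has $C^\star\ge\rho\log q$ and gap at least $\alpha g/3$. For $\Delta\le\alpha g/3$, an identification policy with budget $n$ therefore yields an algorithm that recognizes the prior with probability at least $2/3-o(1)$ and reads at most $nq^{\gamma-1}$ marks.

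*Proof of Theorem 2.* Partition $\mathcal A$ into $s$ equal groups, and let $B$ output the group of its input. If $s_1$ groups contain a marked letter, the Gibbs variational formula gives
$$\Phi^\star=\log(s-s_1+2^\lambda s_1).\tag{5}$$
In each part, $T$ is chosen large in terms of $\alpha$ and $\Delta$.

*1)* Take $s=\lceil q^{\rho/\alpha}\rceil$ groups of size $a=\lfloor q/(Ks)\rfloor$. One prior marks nothing. The other marks one uniformly random letter in each group. Then $\phi=\log s$ and $g=\lambda$.

An algorithm that reads $M$ marks encounters a marked letter with probability at most $M/a$. It therefore needs $M=\Omega(a)$, so $n=\Omega(q^{2-\gamma-\rho/\alpha})$. Let $\gamma\to0$ and $\alpha\to1$. Theorem 1 gives equality for $\Delta\ge14$.

*2)* Take a uniformly random partition into $s=\lfloor q/K^2\rfloor$ groups of size $K$. Under prior $\xi\in\{0,1\}$, each group independently draws a copy $J$ of $J_\xi$. With probability $T^{-J}$, it marks its letters independently, each with probability $T^J/K$. Otherwise it marks none.

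For $1\le v\le r$, any $v$ given letters of a group are all marked with probability $K^{-v}\mathbb ET^{(v-1)J_\xi}$, which does not depend on $\xi$. Hence any $r$ marks in a group have the same joint law under both priors.

A group contains a marked letter with probability at least $\frac67(1-1/e)>\frac12$ when $\xi=0$, and at most $1/T$ when $\xi=1$. With probability $1-o(1)$, we thus have $s_1\ge s/2$ and $s_1\le2s/T$, respectively. By (5), the two-prior argument applies with $\phi\ge\log s$ and $g=-\log(2^{1-\lambda}+4/T)$, which tends to infinity with $T$.

Let $n\le q^{2-2\gamma}$. Call $x$ *heavy* if more than $q^{1-\gamma}$ of the first $n$ training letters of $W_1$ project to $x$. There are at most $q^{1-\gamma}$ heavy letters, and they are chosen independently of the partition. Some group contains $r+1$ of them with probability $O(q^{1-\gamma(r+1)})=o(1)$. The simulator reads only marks of heavy letters, so its views under the two priors are within total variation $o(1)$. Hence $E_{\rm fix}\ge2-2\gamma$ for every $\gamma$.

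*3)* Take $s=\lfloor q/(4K)\rfloor$ groups of size four, each with one uniformly random marked letter. Then $\Phi^\star=\log s+\lambda$. If $n\le q^{2-2\gamma}$, the simulator reads marks in at most $q^{1-\gamma}$ groups.

Let $\eta$ be the mass that its output $\bar P$ gives to marked letters in the remaining groups. Then $\mathbb E\eta\le1/4$, so $\eta\le1/2$ with probability at least $1/2$. On that event, the variational formula gives
$$\Phi(\bar P)\le\log(s+2^\lambda q^{1-\gamma})+\lambda/2=\Phi^\star-\lambda/2+o(1).$$
By Lemma 4, the policy loses at least $\alpha\lambda/2-o(1)>\Delta$ with probability at least $1/2-o(1)$. Hence $E_{\rm in}\ge2-2\gamma$ for every $\gamma$. ∎

*Sketch of Proof of Theorem 3.* A secret bit is split into shares at each of many addresses. Every share is moved to a random address, one coordinate at a time, and the pointers that record the moves are hidden recursively in the same way. Recovering the secret takes almost as many reads as there are addresses. In contrast, maximizing mutual information follows all the pointers at once, and the maximum reveals the secret through a constant gap. Appendix E has the full proof.

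## VI. Conclusion

With a capacity gap of at least 14 bits, adaptive sensing reduces the cost of channel identification by a factor of about $2^{C^\star}$, and the resulting exponent is optimal. The saving is unavailable with fixed training or when a good input distribution is required, and it vanishes from the exponent as the gap tends to zero.

In particular, the critical gap $\inf\{\Delta:E(\rho,\Delta)=2-\rho\}$ lies in $(0,14]$. We have not optimized the constant 14, and the exact value is open. It is also open whether $E(\rho,\Delta)<2$ for every $\Delta>0$. The constants in our policy are large, so a version suited to moderate alphabets would be of interest.

## Appendix

Appendices A–C complete the analysis of `RateTest`. Appendix D constructs the channels that hide marks, and Appendix E proves the small-gap lower bound.

### A. Proof of Lemma 1

Let $\epsilon=1/30$. The empirical entropy of $n$ samples from $W_x$ has mean between $H(W_x)-\log(1+d/n)$ and $H(W_x)$ [15]. Changing one sample changes it by $O(n^{-1}\log n)$ [14]. Since $n_1,n_2\ge c\Lambda^3$ and $n_2\ge cd$, McDiarmid's inequality and a union bound give
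$$|h_x-H(W_x)|\le\epsilon\quad\text{for all }x,$$
with a failure probability that tends to zero, uniformly, as $c\to\infty$.

For the upper bound we move $Q^\star$ away from the boundary of the simplex, as in the pseudo-capacity of [1]. Let $Q=2^{-\epsilon}Q^\star+(1-2^{-\epsilon})U$. Then $D(W_x\|Q)\le C(W)+\epsilon$ and $0\le-\log Q(y)=O(\Lambda)$. By Hoeffding's inequality, $|\sum_y(V_x(y)-W_x(y))\log Q(y)|\le\epsilon$ for all $x$, except with probability $2me^{-\Omega(c\Lambda)}$. Now (2) gives $F\le C(W)+3\epsilon$.

For the lower bound, suppose $C(W)\ge R$ and put $\hat Q=P^\star V$. The rows of $V$ are independent, so (1) implies, for any real function $f$ on the support of $Q^\star$,
$$\operatorname{Var}\Big(\sum_y\hat Q(y)f(y)\Big)\le\frac{2^{-R}}{n_1}\sum_yQ^\star(y)f(y)^2\le\frac1{cd}\sum_yQ^\star(y)f(y)^2.$$
Taking indicators gives $\mathbb E\chi^2(\hat Q\|Q^\star)\le1/c$, and hence $\mathbb ED(\hat Q\|Q^\star)=O(1/c)$. Taking $f=-\log Q^\star$, and using $z\log^2z\le2$ on $[0,1]$, shows that $-\sum_y\hat Q(y)\log Q^\star(y)$ has variance at most $2/c$. Its mean is $H(Q^\star)$. Therefore
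$$H(\hat Q)=-\sum_y\hat Q(y)\log Q^\star(y)-D(\hat Q\|Q^\star)\ge H(Q^\star)-2\epsilon$$
with probability $1-O(1/c)$. It follows that $F\ge H(\hat Q)-\sum_xP^\star(x)h_x\ge C(W)-3\epsilon$. ∎

### B. Proof of Lemma 2

Given $t\in(j-1,j)$, the coin returns $1$ with probability
$$\frac{\sum_xV_x(y)\,2^t\Pr(\ell_x\ge j)}{\sum_xV_x(y)\,u_t(x)}=\frac{\mathrm d}{\mathrm dt}\log\mu_t(y).$$
Integrating over $t$ gives its mean.

We prove by induction on $j$ that the expected numbers of queries of `Climb`$(x,j)$ and `Coin`$(y,j)$ are at most $2u_{j-1}(x)$ and $2^{j+1}$, respectively.

For $i<j$, `Test`$(x,i)$ uses only coins of index less than $j$. By (3), its expected cost is at most $\sum_rN_r2^{i-4-r}=2^i$. This test is run exactly when all earlier tests pass. So `Climb`$(x,j)$ costs at most
$$1+\sum_{i=0}^{j-1}2^i\Pr(\ell_x\ge i)=2u_{j-1}(x).$$

Given $t$, the trials of `Coin`$(y,j)$ are independent and identically distributed. Each has expected cost at most $2\,\mathbb Eu_{j-1}(x')$ and is accepted with probability $2^{-t}\,\mathbb Eu_t(x')$. By Wald's identity, the expected total cost is at most the ratio of these quantities, which is at most $2^{t+1}\le2^{j+1}$. ∎

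### C. Proof of Proposition 1

Fix $x$, and write $a_j=S_x(\mu_j)$ and $\kappa_j=a_{j-1}-a_j$. By (4), $0\le\kappa_j\le1$. By Lemma 2, the statistic $S_x(\mu_0)-\sum_j\hat\kappa_j$ in `Test`$(x,i)$ has mean $a_{i-5}$ and variance
$$\sum_{j=1}^{i-5}\frac{\kappa_j(1-\kappa_j)}{N_{i-5-j}}\le\frac38.\tag{6}$$

*Lower bound.* Suppose $a_L>3$, so that every $a_j>3$. By Chebyshev's inequality, the failure probabilities of the $L$ tests sum to at most
$$\sum_{r\ge0}\frac1{N_r}\sum_{j=1}^{L-r}\frac{\kappa_j}{a_{j+r}^2}.$$
The intervals $[a_j,a_{j-1}]$ have lengths $\kappa_j$ and disjoint interiors. For $a$ in the $j$th interval, $a_{j+r}\ge\max\{3,a-r-1\}$. The inner sum is therefore at most
$$\int_3^\infty\frac{\mathrm da}{\max\{3,a-r-1\}^2}=\frac{r+1}9+\frac13.$$
By (3), the total is at most $\frac13+\frac12=\frac56$.

Hence $\Pr(\ell_x=L)\ge1/6$, which gives $\mu_L\ge V_x/6$. But then $a_L\le\log6+H(V_x)-h_x<3$, a contradiction. So $S_x(\mu_L)\le3$ for every $x$, and (2) yields $F\le3+\log Z$.

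*Upper bound.* For $-1\le i<L$, let $v_i(x)=2^i\Pr(\ell_x\ge i+1)$. Then $v_{-1}(x)=1/2$ and $u_L(x)=1+\sum_{i=0}^{L-1}v_i(x)$. For $0\le i<L$, call $(x,i)$ *justified* if $S_x(\mu_{i-5})\ge-1$. For each $x$, the justified indices form an initial segment.

By (6) and Cantelli's inequality, an unjustified test passes with probability at most $3/11$. For such an index, $v_i(x)\le\frac6{11}v_{i-1}(x)$. The unjustified terms thus sum to at most $6/5$ times the term preceding them.

Set $w_{x,i}=2^{-L}v_i(x)$ for justified pairs and $w_{x,i}=0$ otherwise. With $w=\sum_{x,i}w_{x,i}$, we obtain
$$Z\le\tfrac{11}5\,(m2^{-L}+w).\tag{7}$$

We may assume $w>0$. Let $\nu_i=\sum_x\sum_{i'\le i}w_{x,i'}V_x$, with $\nu_{-1}=0$ and $\nu=\nu_{L-1}$. By (4), $\nu_i\le\mu_{i+1}\le2^6\mu_{i-5}$. Hence $S_x(\nu_i)\ge-7$ for justified pairs. Moreover, omitting terms of zero weight,
$$\begin{aligned}\sum_{x,i}w_{x,i}\big(S_x(\nu_i)-S_x(\nu)\big)&=\sum_{y,i}\big(\nu_i(y)-\nu_{i-1}(y)\big)\log\frac{\nu(y)}{\nu_i(y)}\\&\le\sum_y\int_0^{\nu(y)}\log\frac{\nu(y)}z\,\mathrm dz=w\log e.\end{aligned}$$
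The distribution $P(x)=\sum_iw_{x,i}/w$ satisfies $PV=\nu/w$. Thus
$$F\ge\log w+\sum_xP(x)S_x(\nu)\ge\log w-7-\log e.$$
Substituting $w\le128e\cdot2^F$ into (7) completes the proof. ∎

### D. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $J=\beta_0+\dots+\beta_{r-1}$, where the $\beta_l$ are independent Bernoulli variables with means $1/(1+T^l)$. For $0\le i<r$,
$$\mathbb E\big[(-1)^JT^{iJ}\big]=\prod_{l=0}^{r-1}\frac{T^l-T^i}{1+T^l}=0.$$
Since $\beta_0$ is fair, the parity of $J$ is fair and independent of $J'=J-\beta_0$. Let $J_\xi$ have the law of $J$ conditioned on parity $\xi$. The moment identities and $J_1\ge1$ follow. Also,
$$\Pr(J_0=0)=\Pr(J'=0)\ge1-\frac1{T-1}\ge\frac67,$$
and $\mathbb EJ_1-\mathbb EJ_0=\mathbb E(-1)^{J'}\ge5/7$. ∎

*Proof of Lemma 4.* Let $N=\lfloor q/(2K)\rfloor$. Independently for each $x\in\mathcal A$ and each block $u\in[N]$, draw a copy $J_{x,u}$ of $J_{\sigma_x}$, and then a uniformly random subset of $\mathbb Z_K$ of size $KT^{-J_{x,u}}$. Let $G_x$ be the distribution on $[N]\times\mathbb Z_K$ that picks a uniform block and then a uniform element of that block's subset.

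The inputs of $W$ are pairs $(x,z)\in\mathcal A\times\mathbb Z_K$, which project to $x$. With probability $\alpha$, the output is drawn from $B_x$. Otherwise it is $(u,z'+z)$ with $(u,z')\sim G_x$, in an alphabet disjoint from $\mathcal B$. Duplicate inputs and add unused outputs to reach size $q$.

*(a)* The branch taken is visible at the output and independent of the input. Therefore
$$I(P;W)\le\alpha I(\bar P;B)+(1-\alpha)\sum_x\bar P(x)D(G_x\|U),$$
with equality if $z$ is uniform and independent of $x$. We have $D(G_x\|U)=N^{-1}\sum_uJ_{x,u}\log T$. By Hoeffding's inequality, with probability $1-o(1)$ this equals $\mathbb EJ_{\sigma_x}\log T+o(1)$ for all $x$. This proves (a), with
$$c_0=(1-\alpha)\,\mathbb EJ_0\log T,\qquad\lambda=\tfrac{1-\alpha}\alpha(\mathbb EJ_1-\mathbb EJ_0)\log T.$$

*(b)* Consider $1\le j\le r$ draws from one block whose random subset has size $a=KT^{-J}$. A specified sequence with $v$ distinct values has probability
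$$\frac{a(a-1)\cdots(a-v+1)}{K(K-1)\cdots(K-v+1)}\,a^{-j}.$$
This is a polynomial in $T^J$ of degree less than $r$, so its expectation does not depend on $\sigma_x$.

Among $n_0=\lfloor q^{1-\gamma}\rfloor$ draws from $G_x$, some block occurs more than $r$ times with probability at most $N(n_0/N)^{r+1}=O(q^{-2})$. Thus, after averaging over $G_x$, the laws of the first $n_0$ draws under the two values of $\sigma_x$ are within $O(q^{-2})$ in total variation.

For each $x$, the simulator generates the first $n_0$ draws as if $\sigma_x=0$. If more are needed, it reads $\sigma_x$ and continues from the corresponding conditional law, or arbitrarily if that law is undefined. Summing over $x$ bounds the total error by $O(1/q)$. ∎

### E. Proof of Theorem 3

Take $T=8$ and $\gamma$ small enough that $\alpha(1-\gamma)\ge\rho$. Fix integers $L>3/\gamma$ and $t>\max\{2,1/\gamma\}$. Let $b$ be the largest power of two with $b^{L+3}\le q$, and let $\Sigma=\mathbb F_2^{\log b}$. The elements of $\Sigma^L$ are called *addresses*. Their number $A=b^L$ is at least $q^{1-\gamma}$ for large $q$.

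**Step 1: Encoding an array.** An array $f:\Sigma^L\to\Sigma$ is encoded on a complete binary tree of depth $L$. Each node $v$ holds an array $f_v$, and the root holds $f$.

At a node $v$ of depth $l-1$, where $l\in[L]$, a *line* is a set of $b$ addresses that agree outside coordinate $l$. Let $\pi_v$ permute each line uniformly at random, independently over lines and nodes. The children $v0,v1$ hold
$$f_{v0}(\pi_va)=f_v(a),\qquad f_{v1}(\pi_va)=a_l.$$
A *cell* is a pair $(v,a)$, and its *true value* is $f_v(a)$. Its children are $(v0,\pi_va)$ and $(v1,\pi_va)$. Reading the value of a leaf cell *touches* that cell and all its ancestors.

**Lemma 5.** *Fix $f$ and $a$. An adaptive randomized algorithm that reads $M$ leaf cells in expectation touches the root cell at $a$ with probability at most $(4/b)^LM$.*

*Proof.* We use induction on $L$. The case $L=0$ is Markov's inequality.

Condition on the root permutation $\pi$. Deeper permutations preserve the first coordinate, so the rest of the encoding splits into $2b$ independent encodings of depth $L-1$. Each has exactly one root cell on the line of $a$. Let $M'$ count the addresses on this line at which a depth-one cell is touched. Apply the induction hypothesis to each part, treating the other parts as private randomness. Summing and averaging over $\pi$ gives
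$$\mathbb EM'\le(4/b)^{L-1}M.$$

Now condition instead on all randomness except the restriction of $\pi$ to the line of $a$. A leaf whose depth-one ancestor has address $a'$ reveals at most $\pi^{-1}(a')$. The algorithm is thus probing a uniform permutation of $b$ points, and it touches $a$ exactly when it probes $\pi a$. Its $i$th distinct probe does so with probability at most $\Pr(M'\ge i)/(b-i+1)$. The probability of touching $a$ is therefore at most
$$\frac2b\sum_{i\le b/2}\Pr(M'\ge i)+\Pr(M'>b/2)\le\frac4b\,\mathbb EM'.\qquad∎$$

**Step 2: Hiding a bit.** Identify $0$ and $1$ with two elements of $\Sigma$. Given $\xi\in\{0,1\}$, choose binary arrays $f_1,\dots,f_t$ uniformly subject to
$$f_1(a)\oplus\dots\oplus f_t(a)=\xi\quad\text{for every }a,$$
and encode them independently. We claim that $M=\lfloor A^{1-\gamma}\rfloor$ leaf reads distinguish the two values of $\xi$ with advantage $o(1)$.

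We use a product argument for decision trees, as in [12]. Fix the arrays and an address $a$. Given any transcript, the $t$ encodings remain independent. Let $p_i$ be the largest conditional probability that root cell $a$ of encoding $i$ ends up touched, over all continuations that make at most $M$ reads in total in that encoding. Initially, $p_i\le4^LA^{-\gamma}$ by Lemma 5.

A read in encoding $i$ changes only $p_i$ and cannot increase it in expectation. So $\prod_ip_i$ is a supermartingale, and its final value bounds the conditional probability that $a$ was touched in all $t$ encodings. The probability that this happens for some address is at most $A(4^LA^{-\gamma})^t=o(1)$.

Given the permutations, a read can reveal $f_i(a)$ only by touching root cell $a$ of encoding $i$. Any $t-1$ shares at an address are uniform under both values of $\xi$, independently across addresses. The two experiments can therefore be coupled until some address is touched in all $t$ encodings. This proves the claim.

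**Step 3: The marked channel.** Join the $t$ trees below a new *top* node, which also has one cell per address. Let $\nu$ be the total number of nodes, a constant. Nodes that are neither leaves nor the top are called *inner*.

Each non-top cell $\omega$ owns $2b$ output letters $(\omega,z,e)$, with $z\in\Sigma$ and $e\in\mathbb F_2$. An input letter will be a set of output letters. It *offers* the value $c$ at $\omega$ by containing the $b$ letters with $e=\langle z,c\rangle$. It *requests* $c$ at $\omega$ by containing the other $b$. The input letters are as follows.

- A leaf cell has one input for each $c\in\Sigma$, which offers $c$ at that cell. It is marked exactly when $c$ is the true value.
- An inner cell $(v,a)$, at depth $l-1$ in its binary tree, has one input for each $c\in\Sigma$ and each $a'$ on the line of $a$. It offers $c$ at $(v,a)$, requests $c$ at $(v0,a')$, and requests $a_l$ at $(v1,a')$. It is always marked.
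- A top cell at $a$ has one input for each $(c_1,\dots,c_t)\in\{0,1\}^t$ of even parity. For every $i$, it requests $c_i$ at root cell $a$ of encoding $i$. It is always marked.

Each cell also owns padding outputs, which are contained in all of its inputs and in no others. Their number is $tb$, $(t-2)b$ and $b$ in the three cases, so every input has size $(t+1)b$. Let $B_x$ be uniform on the set $x$.

The channel $B$ does not depend on the encodings, and any mark can be computed with at most one leaf read. Both alphabets have size $O(Ab^2)=o(q)$.

**Step 4: The case $\xi=0$.** For each cell, select the input that follows the actual permutations and uses the true values. All selected inputs are marked. The true value of every non-top cell is offered once and requested once, so these $\nu A$ inputs partition $\mathcal B$. In particular, $|\mathcal B|=\nu A(t+1)b$, and every $P$ satisfies
$$I(P;B)=\log(\nu A)-D(PB\|U).\tag{8}$$
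The uniform distribution on the selected inputs shows that $\Phi^\star=\log(\nu A)+\lambda$.

**Step 5: The case $\xi=1$.** We define a test function $\psi$ on $\mathcal B$. If $\omega$ has true value $c^\star$, let
$$\psi(\omega,z,e)=(t+1)(-1)^{e+\langle z,c^\star\rangle}.$$
On the padding of a cell whose node $v$ has $k_v$ children, let $\psi$ be constant with sum $(k_v-1)(t+1)b$. Then $|\psi|\le t^2$. Since $\sum_v(k_v-1)=-1$ in any rooted tree, $\mathbb E_U\psi=-1/\nu$.

By orthogonality of characters, an input $x$ at node $v$ satisfies
$$\mathbb E_{B_x}\psi=\#\{\text{true offers of }x\}-\#\{\text{true requests of }x\}+k_v-1.$$
We bound this in each case.

- At a leaf, it equals $\sigma_x-1$.
- At an inner cell, two true requests force $\pi_va=a'$ and $c=f_v(a)$, so the offer is true as well. The expression is therefore nonnegative.
- At a top cell, the true values have odd parity, so at most $t-1$ requests are true. The expression is again nonnegative.

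If $P$ gives mass $\eta$ to unmarked inputs, it follows that
$$t^2\|PB-U\|_1\ge\mathbb E_{PB}\psi-\mathbb E_U\psi\ge\frac1\nu-\eta.$$
Either $\eta\ge1/(2\nu)$, or Pinsker's inequality gives $D(PB\|U)\ge1/(8\nu^2t^4)$. By (8),
$$\Phi^\star\le\log(\nu A)+\lambda-g,\qquad g=\min\Big\{\frac\lambda{2\nu},\frac1{8\nu^2t^4}\Big\}.$$

**Step 6: Counting senses.** The constant $g>0$ does not depend on $q$, and $\phi=\log(\nu A)+\lambda-g$ satisfies $\alpha\phi\ge\rho\log q$. For $\Delta\le\alpha g/3$, the two-prior argument and Step 2 force $nq^{\gamma-1}>A^{1-\gamma}\ge q^{1-2\gamma}$ for all large $q$. Thus $E(\rho,\Delta)\ge2-3\gamma$ for all sufficiently small $\Delta$. Since $\gamma$ can be taken arbitrarily small and $E\le2$, the theorem follows. ∎

## References

[1] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204, 2024.

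[2] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Capacity-maximizing input symbol selection for discrete memoryless channels," arXiv:2407.01263, 2024.

[3] G. Valiant and P. Valiant, "Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[4] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[5] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[6] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," arXiv:1707.01203, 2017.

[7] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoret. Comput. Sci.*, 2007.

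[8] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, "Space efficient approximation to maximum matching size from uniform edge samples," in *Proc. SODA*, 2020.

[9] S. Behnezhad, M. Roghani, and A. Rubinstein, "Approximating maximum matching requires almost quadratic time," arXiv:2406.08595, 2024.

[10] A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein, "Tight pair query lower bounds for matching and earth mover's distance," arXiv:2510.16351, 2025.

[11] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," in *Proc. FOCS*, 2007.

[12] N. Nisan, S. Rudich, and M. Saks, "Products and help bits in decision trees," in *Proc. FOCS*, 1994.

[13] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[14] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures & Algorithms*, 2001.

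[15] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, 2003.
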